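# Pseudo-Counts Achieve Near-Minimax Regret for Every Convex Class of Bellman Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether counting suffices for optimal exploration beyond the tabular case. We study episodic MDPs with $A$ actions and horizon $H$ in which the one-step expectation of every $[-1,1]$-valued function lies in a known symmetric convex class. From this class we derive a pseudo-count whose inverse is exactly the worst-case bias plus the variance of a linear critic. A simple policy optimization agent uses this inverse as its bonus. Over $T$ episodes it attains the minimax expected regret of the class, up to a polynomial in $H$, logarithmic factors and an additive $\sqrt T$ term. No covering number enters the bound. In particular, the regret is $O(H^{7/2}\sqrt{dT\log A})$ in $d$-dimensional linear MDPs. In kernel and Hölder-smooth MDPs it grows with $T$ at the corresponding bandit rates.

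## 1 Introduction

In a tabular problem, the visit count $N(x,a)$ does two jobs. It measures how accurately the agent can predict the outcome of an action. It also grows quickly wherever the agent goes, so that a bonus built from it has a small total cost. Together these facts make count-based exploration minimax optimal up to logarithms (Azar et al., 2017).

Bellemare et al. (2016) proposed a replacement for the count in large spaces. They train a density model $\rho$ on one more copy of $x$, obtain a recoded model $\rho'$, and read a *pseudo-count* off the *prediction gain*:
$$\mathrm{PG}(x)=\ln\rho'(x)-\ln\rho(x),\qquad \hat N(x)\approx\big(e^{\mathrm{PG}(x)}-1\big)^{-1}.$$
They expected that pseudo-counts would carry the tabular guarantees over to non-tabular problems. They also asked how to make the value function compatible with the density model, and which notion of count is right in continuous spaces.

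Later theory has mostly taken another route. Its regret bounds typically multiply a dimension, which measures how often the agent can be surprised, by the logarithm of a covering number. The second factor appears because the agent fits value functions that depend on the data used to fit them. It costs at least $\sqrt d$ in the standard analyses of linear MDPs, and in nonparametric problems it changes the exponent of $T$.

In this paper we show that, for convex classes, a suitable pseudo-count removes the second factor and identifies the first. Let $\mathcal F$ be a symmetric convex class containing the Bellman backups of all $[-1,1]$-valued functions. We define $\hat N$ by least-squares recoding within $\mathcal F$. We let $\Gamma(n)$ be the largest possible sum of leave-one-out inverse pseudo-counts over $n$ points. For every $n\ge2$, our agent has expected regret
$$O\Big(H^4\,n\log A+H^3\,T\,\frac{\Gamma(n)}{n}\Big).$$
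For the best $n$, we prove a lower bound that matches this for every such class and every algorithm, up to the factors stated in the abstract. The lower bound ranges over all known encodings of state-action pairs as inputs of $\mathcal F$.

Our bonus depends only on which state-action pairs occur in the latest batch. In this setting, therefore, no form of intrinsic motivation can do substantially better in the worst case than counting.

The results concern one particular recoding rule rather than an arbitrary density model. They hold in expectation, require finitely many actions, and are not tight in $H$.

## 2 Notation

An episodic MDP has a state space $\mathcal X$, a set of $A\ge2$ actions and a horizon $H$. The initial distribution and the transition kernels $P_h$ are unknown. The rewards $r_h(x,a)\in[0,1]$ are known; Appendix B also covers unknown rewards whose means lie in $\mathcal F$. We write $(P_hV)(x,a)$ for the expectation of $V$ at the next state. All maps are assumed measurable, which is automatic for countable $\mathcal X$.

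A policy $\pi$ has value functions $V_h^\pi,Q_h^\pi$ and expected return $J(\pi)$. A star denotes an optimal policy. The expected regret $\mathrm{Reg}_T$ is $TJ(\pi^*)$ minus the agent's expected total reward over $T$ episodes.

**Definition 1 (Value class).** A *value class* on a set $\mathcal Z$ is a convex set $\mathcal F$ of functions $\mathcal Z\to[-1,1]$ that is symmetric ($\mathcal F=-\mathcal F$), contains the constant $1$, and is closed in the topology of pointwise convergence.

**Definition 2 ($\mathcal F$-MDP).** An *$\mathcal F$-MDP* is an MDP with a known encoding $z(x,a)\in\mathcal Z$ such that, for every $h<H$ and every $V:\mathcal X\to[-1,1]$, some $f\in\mathcal F$ satisfies $(P_hV)(x,a)=f(z(x,a))$ for all $x,a$.

This closure condition is standard for bonus-based methods (Wang et al., 2020). It covers tabular, linear, kernel and smooth MDPs. The true backups are always bounded, symmetric and include the constants, so convexity is the substantive requirement in Definition 1.

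## 3 From Value Classes to Counts

### 3.1 Least-Squares Recoding

Fix a batch $D=(z_1,\dots,z_m)$. Suppose $z$ occurs in it $N(z)\ge1$ times. One more copy of $z$ multiplies the empirical counts by $1+f^\circ$, where $f^\circ=\mathbb I\{\cdot=z\}/N(z)$. To make this update generalize, we approximate $f^\circ$ by a member of $\mathcal F$. The squared error on the batch is
$$\sum_i\big(f(z_i)-f^\circ(z_i)\big)^2=\sum_i f(z_i)^2-2f(z)+\text{const}.$$
The right-hand side remains meaningful when $z$ has never been seen.

**Definition 3 (Pseudo-count).** Let
$$f_z\in\arg\max_{f\in\mathcal F}\Big\{f(z)-\tfrac12\sum_{i=1}^m f(z_i)^2\Big\}.\tag{1}$$
The *inverse pseudo-count* and the *weights* of $z$ are
$$g(z;D):=\frac1{\hat N(z;D)}:=f_z(z),\qquad w_i(z;D):=f_z(z_i).$$

These numbers do not depend on the choice of maximizer (Appendix A). If $\mathcal F$ contains all $[-1,1]$-valued functions, then $\hat N(z)=\max\{N(z),1\}$. If it consists of the functions that are constant on the cells of a partition, we obtain the count of the cell in the same way.

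To see the link with prediction gain, take $\mathcal Z$ countable. Let $\rho$ be the empirical distribution of $D$, mixed with a vanishing amount of a full-support distribution, and recode it as $\rho'\propto(1+f_z)\rho$. In the limit,
$$\mathrm{PG}(z)=\ln\Big(1+\frac1{\hat N(z)}\Big)-\ln\Big(1+\frac1m\sum_iw_i\Big).$$
By Lemma 1 below, applied to $f=1$, the last logarithm lies in $[0,2/m]$. Apart from this normalization, we recover the relation displayed in the introduction.

### 3.2 A Compatible Value Function

The weight $w_i$ is the mass that recoding on $z$ adds to the old point $z_i$. This suggests a critic: given responses $y_i$ observed at the points $z_i$, predict $\sum_iw_iy_i$ at $z$. The pseudo-count measures the quality of this critic exactly.

**Lemma 1.** *For every value class, batch and point $z$,*
$$g(z;D)=\sup_{f\in\mathcal F}\Big|f(z)-\sum_iw_if(z_i)\Big|+\sum_iw_i^2.\tag{2}$$
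*For any other choice of weights, the right-hand side is at least $g(z;D)/2$.*

The first term is the worst-case bias. The second is the variance under independent noise of unit variance.

### 3.3 The Effective Number of States

Write $z_{-j}$ for the list $z_1,\dots,z_n$ with its $j$th entry removed, and define
$$\Gamma(n):=\sup_{z_1,\dots,z_n}\ \sum_{j=1}^n g(z_j;z_{-j}).$$
In the tabular case each distinct point contributes between $1$ and $2$ to the sum. In general, if $z$ and the $n-1$ points of $D$ are i.i.d. from any distribution, exchangeability gives
$$\mathbb E\,g(z;D)\le\Gamma(n)/n.\tag{3}$$
This bound on held-out data is the only growth property that we need. The pseudo-count is never analyzed on an adaptively chosen sequence.

## 4 Exploration with Prediction Gain

The agent has one parameter, an integer $n\ge2$. Set $m=n-1$ and $\eta=1/(16H^2)$, and let $\mathrm{clip}_c$ denote truncation to $[-c,c]$. The policy $\pi$ starts uniform. Each *round* has three steps.

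1. **Collect.** Run $\pi$ for $Hm$ episodes, divided into $H$ groups of $m$. From group $h$, keep only the step-$h$ transitions $(x_i,a_i,x_i')$. Let $D_h=(z(x_i,a_i))_{i\le m}$.

2. **Evaluate.** Set $V_{H+1}=0$. For $h=H,\dots,1$, writing $z=z(x,a)$ and using the transitions of group $h$, define
$$Q_h(x,a)=r_h(x,a)+\mathrm{clip}_{2(H-h)+1}\Big(\sum_iw_i(z;D_h)V_{h+1}(x_i')+\frac{H^2}{\hat N(z;D_h)}\Big),\tag{4}$$
$$V_h(x)=\frac1\eta\ln\sum_a\pi_h(a\mid x)\,e^{\eta Q_h(x,a)}.\tag{5}$$

3. **Improve.** Replace $\pi_h(a\mid x)$ by $\pi_h(a\mid x)\,e^{\eta(Q_h(x,a)-V_h(x))}$.

These functions are evaluated only where needed. Acting in a state requires one convex program (1) per action and past round.

**Theorem 1.** *For every value class $\mathcal F$, every $\mathcal F$-MDP, and all $n\ge2$ and $T\ge1$, this agent satisfies*
$$\mathrm{Reg}_T\le34\,H^4\,n\ln A+24\,H^3\,T\,\frac{\Gamma(n)}n.$$

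The critic's typical error is of order $\hat N^{-1/2}$, so a bonus of order $\hat N^{-1}$ does not yield an upper confidence bound. By Lemma 1, however, it does cover the critic's bias, together with the bias caused by clipping. Hence $Q_h$ is optimistic *in expectation* at each fixed state-action pair.

This weak form of optimism is enough. The policy accumulates many critics built from fresh batches, and the soft backup (5) makes the comparison with $\pi^*$ linear in their errors. The remaining second-order terms arise only on the agent's own trajectories, where (3) applies. No union bound over states or functions is taken.

Using a lower bound of Kolter and Ng (2009), Bellemare et al. argued that bonuses proportional to prediction gain explore too little. That argument concerns counts that accumulate forever. Here the counts restart in each round, and a bonus of this order suffices.

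## 5 Minimax Analysis

The functions that define the pseudo-counts also define hard problems. Each $f_z$ is comparatively large at $z$ and has little energy on the rest of the batch. It can therefore hide a good action.

**Theorem 2.** *Let $\mathcal F$ be a value class, $n\ge2$ and $L=\lceil\log_2n\rceil$. Suppose that $\Gamma(n)\ge512L$ and $T\ge n^2/\Gamma(n)$. For every algorithm there is an $\mathcal F$-MDP with $H=2$ and at most $n$ actions on which*
$$\mathrm{Reg}_T\ge\frac1{136}\sqrt{\frac{T\,\Gamma(n)}L}.$$

Let $R_T^*(\mathcal F)$ be the minimax expected regret over two-step $\mathcal F$-MDPs with at most $T$ actions and an arbitrary known encoding. Define
$$n_T:=\max\{n\ge1:\ n^2\le T\,\Gamma(n)\}.$$
Since $\Gamma(1)=1$ and $\Gamma(n)\le n$, we have $1\le n_T\le T$.

**Corollary 1.** *Let $\mathcal F$ be any value class and $T\ge2$. On every $\mathcal F$-MDP, the agent with $n=n_T+1$ satisfies*
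$$\mathrm{Reg}_T\le138\,H^4\,n_T\ln A,\qquad\text{and}\qquad n_T\le136\sqrt{\lceil\log_2T\rceil}\,\big(R_T^*(\mathcal F)+\sqrt T\big).$$

Two-step problems can be padded to any longer horizon. The single number $n_T$ therefore determines the minimax regret of each convex class, up to the displayed factors and the additive $\sqrt T$. The hard instances are multi-armed bandits, so within these factors reinforcement learning over a convex class is no harder than its bandit problems.

## 6 Applications

To apply Theorem 1 it remains to bound $\Gamma$.

**Proposition 1.** *Let $\mathcal F$ be a value class.*

*(a) If $\mathcal F$ lies in a $d$-dimensional vector space, then $\Gamma(n)\le2d$.*

*(b) Suppose $\mathcal F$ lies in the ball of radius $b$ of a reproducing kernel Hilbert space. Let $\gamma_T\ge1$ bound $\ln\det(I+K)$ for all Gram matrices $K$ of $T$ points. Then $\Gamma(n)\le2\gamma_T+bn\sqrt{2\gamma_T/T}$ for $n\le T$.*

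*(c) If $\mathcal F$ lies in a Hölder ball of smoothness $\alpha>0$ on $[0,1]^p$, then $\Gamma(n)=O(n^{p/(p+\alpha)})$. The constant depends on $p$, $\alpha$ and the radius.*

*(d) For every integer $k\ge1$, $\Gamma(n)\le n2^{-k}+16k\dim_E(\mathcal F,2^{-k})$, where $\dim_E$ is the eluder dimension.*

**Corollary 2.** *In these four cases, for $T\ge2$ and a suitable $n$, the agent has the following expected regret on every $\mathcal F$-MDP.*

| Value class | Expected regret |
|---|---|
| Linear | $O\big(H^{7/2}\sqrt{dT\ln A}\big)$ |
| Kernel | $O\big(H^3(b+\sqrt{H\ln A})\sqrt{T\gamma_T}\big)$ |
| Hölder | $O\big(H^4\,T^{(p+\alpha)/(p+2\alpha)}\ln A\big)$ |
| Any value class | $O\big(H^{7/2}\sqrt{T\dim_E(\mathcal F,1/T)\ln T\ln A}\big)$ |

For linear MDPs, the best earlier bounds that we know are $\tilde O(d\sqrt{H^3T})$ plus lower-order terms (He et al., 2023; Agarwal et al., 2023). They are optimal when the number of actions is unrestricted. Ours has the $\sqrt d$ dependence of finite-action linear bandits (Chu et al., 2011), and is smaller when $d\gg H^4\ln A$.

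For kernel MDPs, the bound of Yang et al. (2020) includes a covering number and need not be sublinear. Vakili (2024) posed the attainable regret as an open problem. With finitely many actions and in expectation, Corollary 2 gives the kernel bandit rate $\sqrt{T\gamma_T}$ (Valko et al., 2013).

For Hölder classes, the exponent is the optimal one for bandits (Liu et al., 2021) at every smoothness. The general bounds of Maran et al. (2024) for smooth MDPs have larger exponents.

## 7 Related Work

Ostrovski et al. (2017) extended pseudo-counts to neural density models. Taïga et al. (2018) analyzed them through the state abstraction that a density model induces, and obtained guarantees when pseudo-counts track the counts of that abstraction. Our analysis needs no abstraction. Bonuses of order $1/N$ have been used in tabular problems by Ménard et al. (2021) and Lee and Oh (2025).

Program (1) is least-squares density-ratio fitting (Kanamori et al., 2009) with a point mass in the numerator. Lemma 1 is an instance of the duality behind minimax linear estimation over convex classes (Donoho, 1994) and balancing weights (Hirshberg and Wager, 2021). Our contribution is its use for exploration.

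The closest algorithm is the optimistic natural policy gradient of Liu et al. (2023). It also uses fresh on-policy batches, but with confidence-width bonuses, and needs $\tilde O(d^2/\varepsilon^3)$ episodes in linear MDPs, ignoring the horizon. Running exponential weights in each state goes back to Even-Dar et al. (2009). The soft backup and its telescoping appear in Azar et al. (2012) and Moulin and Neu (2023). Luo et al. (2021) use bonuses to cancel the bias and variance of a critic in adversarial MDPs.

General regret bounds based on the eluder dimension also involve covering numbers (Russo and Van Roy, 2013; Wang et al., 2020). The decision-estimation coefficient characterizes regret up to an estimation factor (Foster et al., 2021). For convex families of observation laws, Chen et al. (2024) reduce that factor to at most the logarithm of the number of decisions, which already gives an entropy-free theory for bandits. In an MDP, however, trajectory laws do not form a convex family, and the logarithm of the number of policies grows with the number of states.

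## 8 Future Directions

For convex classes, one optimization problem supplies a count, a compatible critic and the instances that show them to be nearly optimal. Three questions remain.

**The horizon.** Our dependence on $H$ is worse than the tabular optimum. A variance-weighted version of (1) might narrow the gap.

**Learned representations.** A non-convex class must be replaced by its convex hull, which may increase $\Gamma$ greatly. We make no optimality claim for such classes.

**Other density models.** The proof of Theorem 1 uses only the held-out bound (3) and the fact that $g$ is at least the right-hand side of (2). It would be useful to know which neural density models have both properties.

## References

- Agarwal, A., Jin, Y., and Zhang, T. (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*.
- Azar, M. G., Gómez, V., and Kappen, H. J. (2012). Dynamic policy programming. *JMLR*.
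- Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Bellemare, M. G., Srinivasan, S., Ostrovski, G., Schaul, T., Saxton, D., and Munos, R. (2016). Unifying count-based exploration and intrinsic motivation. *NIPS*.
- Chen, F., Foster, D. J., Han, Y., Qian, J., Rakhlin, A., and Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction. *NeurIPS*.
- Chu, W., Li, L., Reyzin, L., and Schapire, R. (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*.
- Even-Dar, E., Kakade, S. M., and Mansour, Y. (2009). Online Markov decision processes. *Mathematics of Operations Research*.
- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- He, J., Zhao, H., Zhou, D., and Gu, Q. (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.
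- Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*.
- Kanamori, T., Hido, S., and Sugiyama, M. (2009). A least-squares approach to direct importance estimation. *JMLR*.
- Kolter, J. Z. and Ng, A. Y. (2009). Near-Bayesian exploration in polynomial time. *ICML*.
- Lee, H. and Oh, M. (2025). Minimax optimal reinforcement learning with quasi-optimism. *ICLR*.
- Liu, Q., Weisz, G., György, A., Jin, C., and Szepesvári, C. (2023). Optimistic natural policy gradient. *NeurIPS*.
- Liu, Y., Wang, Y., and Singh, A. (2021). Smooth bandit optimization: Generalization to Hölder space. *AISTATS*.
- Luo, H., Wei, C.-Y., and Lee, C.-W. (2021). Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. *NeurIPS*.
- Maran, D., Metelli, A. M., Papini, M., and Restelli, M. (2024). Local linearity: The key for no-regret reinforcement learning in continuous MDPs. *NeurIPS*.
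- Ménard, P., Domingues, O. D., Jonsson, A., Kaufmann, E., Leurent, E., and Valko, M. (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
- Moulin, A. and Neu, G. (2023). Optimistic planning by regularized dynamic programming. *ICML*.
- Ostrovski, G., Bellemare, M. G., van den Oord, A., and Munos, R. (2017). Count-based exploration with neural density models. *ICML*.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NIPS*.
- Taïga, A. A., Courville, A., and Bellemare, M. G. (2018). Approximate exploration through state abstraction. arXiv:1808.09819.
- Vakili, S. (2024). Open problem: Order optimal regret bounds for kernel-based reinforcement learning. *COLT*.
- Valko, M., Korda, N., Munos, R., Flaounas, I., and Cristianini, N. (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.
- Wang, R., Salakhutdinov, R., and Yang, L. F. (2020). Reinforcement learning with general value function approximation. *NeurIPS*.
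- Yang, Z., Jin, C., Wang, Z., Wang, M., and Jordan, M. I. (2020). Provably efficient reinforcement learning with kernel and neural function approximations. *NeurIPS*.

## Appendix A: From Value Classes to Counts

The vectors $(f(z),f(z_1),\dots,f(z_m))$, $f\in\mathcal F$, form a compact convex set, so (1) has a maximizer. The objective is strictly concave in the last $m$ coordinates. These are therefore unique, and the optimal value then determines the first. In particular, $g(z;D)$ does not depend on the order of $D$.

**Proof (Lemma 1).** For $f\in\mathcal F$, the derivative of the objective at $f_z$ in the direction $f-f_z$ is nonpositive. This says that
$$f(z)-\sum_iw_if(z_i)\le f_z(z)-\sum_iw_if_z(z_i)=g-\sum_iw_i^2.$$
Equality holds at $f=f_z$, and symmetry of $\mathcal F$ gives (2). It follows that
$$0\le\sum_iw_i^2\le g\le1.\tag{6}$$
Now let other weights $w'$ have worst-case bias $\beta'$. Then
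$$g=f_z(z)\le\beta'+\sum_iw_i'w_i\le\beta'+\tfrac12\|w'\|_2^2+\tfrac12g,$$
so $\beta'+\|w'\|_2^2\ge g/2$. ∎

## Appendix B: Exploration with Prediction Gain

We first study one round. We condition on all earlier rounds, so that $\pi$ is fixed. The symbol $\mathbb E$ averages over the data of this round, and $\mathrm E_\pi$ averages over an independent trajectory of $\pi$.

Since $V_h(x)$ lies between the smallest and largest of the values $Q_h(x,\cdot)$, equation (4) gives
$$|Q_h|,\ |V_h|\le2(H-h+1)\le2H.$$
Define the Bellman error and the surplus of the soft backup by
$$e_h:=Q_h-r_h-P_hV_{h+1},\qquad s_h(x):=V_h(x)-\sum_a\pi_h(a\mid x)Q_h(x,a).$$
Let $\mathcal G_h$ be generated by the state-action pairs kept from group $h$ and by all data of groups $h+1,\dots,H$. Put $\bar e_h:=\mathbb E[e_h\mid\mathcal G_h]$ and $\tilde e_h:=e_h-\bar e_h$. Write $g_h(x,a):=g(z(x,a);D_h)$.

**Lemma 2 (Optimism in expectation).** *At every $(x,a)$,*
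$$0\le\bar e_h\le2H^2g_h,\qquad\mathbb E[\tilde e_h^2\mid\mathcal G_h]\le4H^2g_h.$$

**Proof.** Condition on $\mathcal G_h$. The function $V_{h+1}$ and the weights are then fixed, and the next states $x_i'$ are independent with laws $P_h(\cdot\mid x_i,a_i)$.

Let $c=2(H-h)$. Then $|V_{h+1}|\le c$, and $P_hV_{h+1}$ is represented by a member of $c\mathcal F$. Write $y=(P_hV_{h+1})(x,a)$, and let $\beta$ be the bias term in (2). The argument of the clip in (4) equals $y+\delta+\xi$, where $\delta$ is fixed, $\xi$ has mean zero and variance $v$, and
$$|\delta-H^2g_h|\le c\beta,\qquad v\le c^2\sum_iw_i^2\le4H^2g_h.$$
Both $c$ and $c^2/4$ are at most $H^2$. Lemma 1 thus gives $c\beta+v/4\le H^2g_h$, and hence
$$\delta\ge v/4,\qquad\delta+v/4\le2H^2g_h.\tag{7}$$

The clipping interval contains $[y-1,y+1]$, so
$$\min\{\delta+\xi,1\}\le e_h\le\max\{\delta+\xi,-1\}.$$
On the left, Jensen's inequality and $v\le4\delta$ give
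$$\mathbb E\min\{\delta+\xi,1\}=\frac{\delta+1-\mathbb E|\delta-1+\xi|}2\ge\frac{\delta+1-\sqrt{(\delta-1)^2+v}}2\ge0.$$
On the right, $\delta\ge0$ and $\xi+\xi^2/4\ge-1$ give $\max\{\delta+\xi,-1\}\le\delta+\xi+\xi^2/4$. Its mean is at most $2H^2g_h$ by (7).

Finally, clipping is $1$-Lipschitz, so the conditional variance of $e_h$ is at most $v$. ∎

Let $\hat J$ be the mean of $V_1$ under the initial distribution. Telescoping along a trajectory gives, for any policy $\pi'$,
$$J(\pi')-\hat J=\sum_h\mathrm E_{\pi'}\big[Q_h(x_h,a_h)-V_h(x_h)-e_h(x_h,a_h)\big].\tag{8}$$
Write $\Delta:=J(\pi^*)-J(\pi)$ and $G:=\sum_h\mathbb E\,\mathrm E_\pi g_h$.

**Lemma 3 (The cost of optimism).** $\ \mathbb E\hat J-J(\pi)\le12H^2G+\Delta/2$.

**Proof.** Define
$$\mathsf B=\sum_h\mathbb E\,\mathrm E_\pi\bar e_h,\qquad\mathsf N=\sum_h\mathbb E\,\mathrm E_\pi\tilde e_h^2,\qquad\mathsf S=\sum_h\mathbb E\,\mathrm E_\pi s_h.$$
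By (8), $\mathbb E\hat J-J(\pi)=\mathsf B+\mathsf S$. By Lemma 2, $\mathsf B\le2H^2G$ and $\mathsf N\le4H^2G$. It remains to bound $\mathsf S$.

We have $4H\eta\le1$, and $e^u\le1+u+u^2$ for $|u|\le1$. Together with Jensen's inequality, this gives
$$0\le s_h(x)\le\eta\operatorname{Var}_{a\sim\pi_h(\cdot\mid x)}Q_h(x,a).$$
Bounding the variance by the second moment about $V_h^*(x)$,
$$\mathrm E_\pi s_h\le2\eta\,\mathrm E_\pi(Q_h-Q_h^\pi)^2+2\eta\,\mathrm E_\pi(V_h^*-Q_h^\pi)^2.\tag{9}$$

For the second term, note that $0\le V_h^*(x)-Q_h^\pi(x,a)\le H$. The mean of this difference under $\mathrm E_\pi$ is the gain from switching to $\pi^*$ at step $h$, which is at most $\Delta$. Therefore
$$\mathrm E_\pi(V_h^*-Q_h^\pi)^2\le H\Delta.\tag{10}$$

For the first term, unroll the definitions of $e_k$ and $s_k$ to get $Q_h-Q_h^\pi=U_h+W_h$, where
$$U_h=\mathrm E_\pi\Big[\sum_{k\ge h}\tilde e_k\,\Big|\,x_h,a_h\Big],\qquad W_h=\mathrm E_\pi\Big[\sum_{k\ge h}\bar e_k+\sum_{k>h}s_k\,\Big|\,x_h,a_h\Big]\ge0.$$
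We claim that $(U_h+W_h)^2\le2U_h^2+6HW_h$. If $W_h\le3H$, this follows from $(U_h+W_h)^2\le2U_h^2+2W_h^2$. Otherwise it follows from $|Q_h-Q_h^\pi|\le3H$.

By the Jensen and Cauchy–Schwarz inequalities, $\mathbb E\,\mathrm E_\pi U_h^2\le H\mathsf N$. Also $\mathbb E\,\mathrm E_\pi W_h\le\mathsf B+\mathsf S$. Thus
$$\mathbb E\,\mathrm E_\pi(Q_h-Q_h^\pi)^2\le2H\mathsf N+6H(\mathsf B+\mathsf S).\tag{11}$$

Insert (10) and (11) into (9) and sum over $h$:
$$\mathsf S\le\eta H^2\,(4\mathsf N+12\mathsf B+12\mathsf S+2\Delta).$$
Since $\eta H^2=1/16$, this rearranges to $\mathsf S\le\mathsf N+3\mathsf B+\Delta/2$. Hence $\mathsf B+\mathsf S\le\mathsf N+4\mathsf B+\Delta/2\le12H^2G+\Delta/2$. ∎

**Proof (Theorem 1).** Let $K=\lfloor T/(Hm)\rfloor$ be the number of complete rounds. We index rounds by a superscript, and $\mathbb E$ now averages over all data.

The policy update gives, for all $h,x,a$,
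$$\sum_{k=1}^K\big(Q_h^k(x,a)-V_h^k(x)\big)=\frac1\eta\ln\frac{\pi_h^{K+1}(a\mid x)}{\pi_h^1(a\mid x)}\le\frac{\ln A}\eta.$$
The trajectory law of $\pi^*$ does not depend on the data, so Lemma 2 gives $\mathbb E\,\mathrm E_{\pi^*}e_h^k\ge0$. Summing (8) over rounds with $\pi'=\pi^*$,
$$\sum_k\big(J(\pi^*)-\mathbb E\hat J^k\big)\le16H^3\ln A.$$
Adding Lemma 3 for each round and rearranging,
$$\sum_k\mathbb E\Delta^k\le32H^3\ln A+24H^2\sum_k\mathbb EG^k.$$

Given the earlier rounds, the points of $D_h$ and the step-$h$ input of an independent trajectory are i.i.d. So (3) gives $G^k\le H\Gamma(n)/n$. Each round has $Hm$ episodes, and the complete rounds therefore contribute at most $32H^4n\ln A+24H^3T\Gamma(n)/n$. The remaining episodes contribute at most $H^2m\le2H^4n\ln A$. ∎

**Unknown rewards.** Suppose instead that rewards in $[0,1]$ are observed and that their means are represented in $\mathcal F$. In (4), drop $r_h$, add the observed reward to each response $V_{h+1}(x_i')$, and raise the clipping level by one. Lemma 2 then holds with $c=2(H-h)+1$, because $c$ and $c^2/4$ are still at most $H^2$. The rest of the proof is unchanged.

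## Appendix C: Minimax Analysis

Given $z_1,\dots,z_n$, let $f_j$ solve (1) for the point $z_j$ and the batch $z_{-j}$, and put $g_j=f_j(z_j)$. By (6),
$$\sum_{i\ne j}f_j(z_i)^2\le g_j,\qquad\sum_{i=1}^nf_j(z_i)^2\le2g_j.\tag{12}$$

**Proof (Theorem 2).** Write $\Gamma=\Gamma(n)$ and $M=\Gamma/(2L)\ge256$.

*Choosing a scale.* Choose points with $\sum_jg_j\ge3\Gamma/4$. Discard the indices with $g_j\le\Gamma/(4n)$, which contribute at most $\Gamma/4$. The remaining values lie in $(2^{-L},1]$. So there are a number $\theta$ and a set $I_0$ of remaining indices such that $g_j\in(\theta,2\theta]$ on $I_0$ and $\sum_{j\in I_0}g_j\ge M$. In particular, $|I_0|\ge M/(2\theta)$.

Put $\varepsilon=\frac1{12}\sqrt{M/T}$. The assumption on $T$ gives $\varepsilon\le\Gamma/(12n)\le g_j/2$ for $j\in I_0$. Hence $u_j:=\varepsilon f_j/g_j$ belongs to $\mathcal F$, with $|u_j|\le1/2$ and $u_j(z_j)=\varepsilon$. By (12),
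$$\frac1{|I_0|}\sum_{i\in I_0}u_j(z_i)^2\le\frac{2\varepsilon^2}{\theta|I_0|}\le\frac{4\varepsilon^2}M.$$
Let $I$ consist of those $i\in I_0$ for which the average of $u_j(z_i)^2$ over $j\in I_0$ is at most $8\varepsilon^2/M$. Markov's inequality gives $|I|\ge|I_0|/2$. Therefore
$$\frac1{|I|}\sum_{j\in I}u_j(z_i)^2\le\frac{16\varepsilon^2}M\qquad\text{for every }i\in I.\tag{13}$$

*The instances.* The action set is $I$, and action $i$ is encoded as $z_i$ in every state. In the MDP $\mathcal M_j$, for $j\in I$, the first step pays nothing. Action $i$ leads to a good state with probability $(1+u_j(z_i))/2$, and otherwise to a bad state. The second step pays $1$ in the good state and $0$ in the bad state. The reference MDP $\mathcal M_0$ uses $u_0=0$.

The backup of any $V$ with $|V|\le1$ has the form $\lambda_1+\lambda_2u_j$ with $|\lambda_1|+|\lambda_2|\le1$. This function lies in $\mathcal F$, so these are $\mathcal F$-MDPs. They share the same encoding and rewards.

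*Change of measure.* Let $i_t$ be the first action of episode $t$, and let $C_j$ count the episodes with $u_j(z_{i_t})\ge\varepsilon/2$. The regret in $\mathcal M_j$ is at least $\frac\varepsilon4(T-\mathbb E_jC_j)$. By (13) and Markov's inequality,
$$\frac1{|I|}\sum_j\mathbb E_0C_j\le\frac{64T}M\le\frac T4.$$
For $|u|\le1/2$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac{1+u}2)\big)=-\tfrac12\ln(1-u^2)\le u^2.$$
Let $\mathbb P_j$ be the law of the whole interaction in $\mathcal M_j$. By the chain rule and (13), the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ over $j\in I$ is at most $16T\varepsilon^2/M=1/9$. The inequalities of Pinsker and Jensen now give
$$\frac1{|I|}\sum_j\mathbb E_jC_j\le\frac T4+\frac T{\sqrt{18}}\le\frac T2.$$
Some $\mathcal M_j$ thus has regret at least $\varepsilon T/8=\sqrt{MT}/96\ge\sqrt{T\Gamma/L}/136$. ∎

**Proof (Corollary 1).** For $n=n_T+1$, the maximality of $n_T$ gives $T\Gamma(n)/n<n\le2n_T$. Theorem 1 then yields the first inequality.

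For the second, let $L_T=\lceil\log_2T\rceil$, and recall that $n_T\le\sqrt{T\Gamma(n_T)}$. If $\Gamma(n_T)\ge512L_T$, Theorem 2 applies with $n=n_T$ and gives $n_T\le136\sqrt{L_T}\,R_T^*(\mathcal F)$. Otherwise $n_T\le\sqrt{512L_TT}\le136\sqrt{L_TT}$. ∎

## Appendix D: Applications

We keep the notation of (12). For a $d$-dimensional function space and a finite list of points, let $\ell_j$ be the diagonal entries of the orthogonal projection onto the space of evaluation vectors. These leverage scores satisfy $\sum_j\ell_j\le d$, and $f(z_j)^2\le\ell_j\sum_if(z_i)^2$ for every $f$ in the space.

**Proof (Proposition 1).**

(a) By (12), $g_j^2\le2\ell_jg_j$. Hence $\sum_jg_j\le2d$.

(b) Let $K$ be the Gram matrix of the $n$ points, let $\lambda=1/\lfloor T/n\rfloor\le2n/T$, and set $\sigma_j^2=[K(K+\lambda I)^{-1}]_{jj}$. The Cauchy–Schwarz inequality in feature space gives
$$g_j^2\le\sigma_j^2\Big(\sum_if_j(z_i)^2+\lambda\|f_j\|^2\Big)\le\sigma_j^2(2g_j+\lambda b^2).$$
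Thus $g_j\le2\sigma_j^2+b\sigma_j\sqrt\lambda$. Moreover $\sum_j\sigma_j^2\le\ln\det(I+K/\lambda)\le\gamma_T$, where the last step repeats each point $\lfloor T/n\rfloor$ times. Summing over $j$ gives $\Gamma(n)\le2\gamma_T+b\sqrt{\lambda n\gamma_T}$, which implies the claim.

(c) Partition $[0,1]^p$ into $q^p$ equal cubes. By Taylor's theorem, on each cube every $f\in\mathcal F$ is within $\delta=O(q^{-\alpha})$ of a polynomial from a space of constant dimension $d_0$.

Consider a cube containing $n'$ of the points, and compute leverage scores within it. Suppose $z_j$ is in this cube and $g_j\ge2\delta$. The polynomial approximating $f_j$ is at least $g_j/2$ at $z_j$, and its squares at the $n'$ points sum to at most $4g_j+2n'\delta^2$. Hence
$$g_j^2\le16\ell_jg_j+8\ell_jn'\delta^2,\qquad\text{so}\qquad g_j\le16\ell_j+\delta\sqrt{8\ell_jn'}.$$
Including the indices with $g_j<2\delta$, the cube contributes at most $16d_0+5n'\delta\sqrt{d_0}$. Thus $\Gamma(n)=O(q^p+nq^{-\alpha})$. Take $q=\lceil n^{1/(p+\alpha)}\rceil$.

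(d) A point is $\theta$-independent of a list if two members of $\mathcal F$ differ by more than $\theta$ at the point, while their squared differences on the list sum to at most $\theta^2$. The dimension $\dim_E(\mathcal F,\delta)$ is the greatest length of a sequence in which, for some common $\theta\ge\delta$, each point is $\theta$-independent of its predecessors.

The indices with $g_j\le2^{-k}$ contribute at most $n2^{-k}$. Split the others into $k$ groups $I_\theta=\{j:g_j\in(\theta,2\theta]\}$, with $\theta\in\{2^{-k},\dots,1/2\}$.

Keep each index of $I_\theta$ independently with probability $\theta/4$. Given that $j$ is kept, (12) shows that the sum of $f_j(z_i)^2$ over the other kept indices has mean at most $\theta^2/2$. It is therefore at most $\theta^2$ with probability at least $1/2$. In that event, $f_j$ and $0$ show that $z_j$ is $\theta$-independent of all other kept points.

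Some outcome thus yields at least $\theta|I_\theta|/8$ such points. It follows that
$$\sum_{j\in I_\theta}g_j\le2\theta|I_\theta|\le16\dim_E(\mathcal F,2^{-k}).$$
Summing over the $k$ groups completes the proof. ∎

**Proof (Corollary 2).** For the Hölder class, take $n=\lceil T^{(p+\alpha)/(p+2\alpha)}\rceil$ in Theorem 1.

In the other three cases, let $d'$ be $d$, $\gamma_T$ and $k\dim_E(\mathcal F,1/T)$ respectively, where $k=\lfloor\log_2T\rfloor$. Put $n_0=\sqrt{d'T/(H\ln A)}$. If $2\le n_0\le T$, apply Theorem 1 and Proposition 1 with $n=\lceil n_0\rceil$. If $n_0<2$, then $T<4H\ln A$. If $n_0>T$, then $d'>TH\ln A$. In both of these cases the claimed bound follows from $\mathrm{Reg}_T\le HT$. ∎
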